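# EXP3 at Each State Learns to Persuade a Forgetful Receiver, Given Shared Rewards and Many Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender and a receiver repeat a finite persuasion game and learn from their own rewards alone. The sender runs EXP3 at each state.

Suppose first that each copy learns from its immediate reward. We show that the players cannot both be nearly optimal if the game has a positive inducibility gap and a unique optimal scheme in which some state mixes actions of different value to the sender.

Now charge every copy the total loss of a batch of rounds, and let the receiver be *forgetful*. For example, he may run any periodically restarted bandit algorithm at each signal. In every finite game, with enough randomly initialized signals and small enough steps, the sender then attains with high probability the best payoff that any fixed scheme gets from this receiver, with regret $O(T^{6/7})$. When the gap is positive and the receiver's regret is small, that payoff is close to the Bayesian persuasion value. The constants depend on the game and the receiver and are not explicit.

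## 1 Repeated Bayesian persuasion between two learners

We start from the one-shot model of [KG11]. A state $\theta\in[m]$ is drawn from a prior $f$ with $f_{\min}=\min_\theta f_\theta>0$. The sender (she) sees $\theta$ and sends signal $s\in[K]$ with probability $\pi_{\theta s}$. The receiver (he) sees $s$ and takes an action $b\in[n]$. She earns $u(\theta,b)\in[0,1]$ and he earns $v(\theta,b)\in[0,1]$.

Write $|\cdot|$ for the $\ell_1$ norm and $\Delta_m$ for the simplex. Set $u(w,b)=\sum_\theta w_\theta u(\theta,b)$ for $w\in\mathbb R^m_+$, and likewise for $v$. A signal with column $x=\pi_s=(\pi_{\theta s})_\theta$ has probability $f\cdot x$ and posterior $\mu(x)=(f_\theta x_\theta)_\theta/(f\cdot x)$. The receiver's *shortfall* is $d(w,b)=\max_{b'}v(w,b')-v(w,b)$. The persuasion value is

$$\mathrm{OPT}=\max\Big\{\sum_b u(w_b,b)\ :\ w_b\ge0,\ \ \sum_b w_b=f,\ \ d(w_b,b)=0\ \ \forall b\Big\}.\tag{1}$$

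The game has *inducibility gap* $\Delta>0$ if each action $b$ has a belief $\mu^b$ with $v(\mu^b,b)\ge v(\mu^b,b')+\Delta$ for all $b'\ne b$.

| | guilty | innocent |
|---|---|---|
| convict | (1,1) | (1,0) |
| acquit | (0,0) | (0,1) |

Table 1: the pairs $(u,v)$ for a prosecutor and a judge. If guilt has prior $0.3$, then $\mathrm{OPT}=0.6$. The unique optimum convicts all of the guilty and $3/7$ of the innocent.

The preprint [MPG] casts the repeated model as a turn-based Markov game, in which round $t$ has two moves.

1. The sender observes a fresh state $\theta_t\sim f$ and draws $s_t$ from her current scheme.
2. The receiver observes $s_t$ and chooses $b_t$. She then observes $r_t=u(\theta_t,b_t)$, and he observes $v(\theta_t,b_t)$.

We give the players nothing else. They do not know $f,u,v$, the scheme is never announced, and the sender does not see $b_t$. Let $\mu_t$ be the posterior of $s_t$ under the current scheme, and let $d_t=d(\mu_t,b_t)$. The question of [MPG] is *whether learning can lead both players to optimal behavior*. That paper considers running EXP3 [ACFS02] at each state, and notes that the objectives of the copies are coupled.

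We prove that this algorithm fails in a broad class of games that includes Table 1 (Theorem 1). Our main result is that it succeeds against forgetful receivers once the copies share their rewards over batches and have many randomly initialized signals (Theorem 2 and Corollary 2.1). The algorithm is a local method for a nonconcave objective, yet with high probability it reaches the global optimum.

Earlier guarantees require more information or an explicit search.

- [PSTZ19, BBC+24] reconstruct the best-response regions of an opponent who sees the commitment and responds exactly.
- [LC25] allow a learning receiver, but their sender knows the game.
- [BSV23, ZMM25] simulate best-response queries or recover the learner's payoffs. A forgetful receiver can likewise be handled by testing schemes one at a time.

Reinforcement-learning senders appear in [LLZW23], who add obedience constraints to a policy gradient, and in [CPT26], who study cheap talk. We know of no earlier proof that a local, reward-only rule approaches the persuasion value in general games.

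The closest technique is that of [CB18]. They show that certain gradient flows with infinitely many particles are globally optimal *if they converge*. [Chi22] obtains global convergence under extra conditions, including that particles move slowly relative to their weights. We borrow the mass-growth argument of [CB18] and prove convergence outright. The new step is a Łojasiewicz inequality whose constants do not depend on the number of signals (Claim 3).

## 2 A first attempt: EXP3 at each state with immediate rewards

Both of our results concern the following algorithm.

> **Algorithm 1** EXP3 at each state, with batches
>
> **Input:** a positive scheme $\pi^{k_0}$, batch lengths $N_k$, step sizes $\eta_k$
>
> **for** $k=k_0,k_0+1,\dots$ **do**
> 1. Play $\pi^k$ for $N=N_k$ rounds.
> 2. Let $N_{\theta s}$ count the rounds with state $\theta$ and signal $s$. Let $L=\sum_t(1-r_t)$ be the total loss of the batch.
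> 3. At each state $\theta$, set $\pi^{k+1}_{\theta s}\propto\pi^k_{\theta s}\exp\big(-\eta_k\,L\,N_{\theta s}/(N\pi^k_{\theta s})\big)$.

When $N_k=1$, each state runs the usual loss-based EXP3 on its own rounds.

**Theorem 1.** *Suppose the game has gap $\Delta>0$ and (1) has a unique solution $w^*$. Suppose also that $w^*$ sends some state $\theta_0$ with positive probability to two actions with different values of $u(\theta_0,\cdot)$. Then there are $c,C>0$, depending only on the game, with the following property.*

*Run Algorithm 1 with $k_0=1$, $N_k=1$, any $K$, any positive initial scheme, and any fixed nonincreasing steps $\eta_t\in(0,1]$. Against every receiver, including one who is told the current scheme,*

$$\mathbb E\sum_{t=1}^T\Big(\mathrm{OPT}-r_t+\frac{2d_t}{f_{\min}\Delta}\Big)\ \ge\ cT-C\Big(\frac1{\eta_T}+K\sum_{t=1}^T\eta_t\Big).$$

The subtracted term is $o(T)$ under the usual tunings of EXP3. In particular, the sender has linear regret against the best-responding receiver of [MPG, Section 2].

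The proofs use two definitions. A function $U$ on $\mathbb R^m_+$ is *regular* if it is positively homogeneous of degree one and smooth on a neighborhood of $\mathbb R^m_+\setminus\{0\}$. Such a function is Lipschitz, its gradient depends only on the direction of $x$, and $U(x)=x\cdot\nabla U(x)$.

For a batch played with scheme $\pi$, an array $a$ is *centered* if $\sum_s\pi_{\theta s}a_{\theta s}=0$ for every $\theta$. We write $S(a)=\sum_t a_{\theta_ts_t}$, where the sum runs over the batch. Each regular $U$ gives the centered array

$$a^U_{\theta s}=\partial_\theta U(\pi_s)-\sum_{s'}\pi_{\theta s'}\,\partial_\theta U(\pi_{s'}).$$

*Proof of Theorem 1.* We construct a bounded potential that increases whenever play is nearly optimal. Let $\Lambda$ be the weakly compact set of laws of $(\mu,b)\in\Delta_m\times[n]$ with $\mathbb E\mu=f$. On it, define the continuous function

$$\mathrm{Loss}(\lambda)=\mathrm{OPT}-\mathbb E_\lambda u(\mu,b)+\frac{2\,\mathbb E_\lambda d(\mu,b)}{f_{\min}\Delta}.$$

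By Claim 1 below, $\mathrm{Loss}\ge0$, with equality only if $\mathbb E_\lambda d=0$ and $\mathbb E_\lambda u=\mathrm{OPT}$. Call such laws *optimal*.

Take the disjoint compact sets $Z_b$ of Claim 2. Choose a smooth $\psi:\mathbb R^m\to[0,1]$ that equals $u(\theta_0,b)$ on a neighborhood of each $Z_b$. Set

$$U(x)=x_{\theta_0}\psi(\mu(x)),\qquad \Psi(\pi)=\sum_sU(\pi_s)\in[0,1].$$

Then $U$ is regular, and $\nabla U(x)=g(\mu(x))$ for a continuous $g$. On $Z_b$ we have $g=u(\theta_0,b)\,e_{\theta_0}$.

Given $\lambda\in\Lambda$, draw $(\mu,b)\sim\lambda$ and then $\theta\sim\mu$. Define

$$\mathrm{Drift}(\lambda)=\sum_\theta f_\theta\,\mathrm{Cov}\big(u(\theta,b),\,g_\theta(\mu)\mid\theta\big).$$

This function is continuous and bounded. At every optimal law it equals

$$\sigma=f_{\theta_0}\mathrm{Var}_{w^*}\big(u(\theta_0,b)\mid\theta_0\big)>0.$$

Hence Loss is bounded away from zero on the compact set $\{\mathrm{Drift}\le\sigma/2\}$. It follows that $\mathrm{Drift}\ge\sigma/2-C_1\mathrm{Loss}$ on all of $\Lambda$, for some $C_1>0$.

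Let $\lambda_t\in\Lambda$ be the law of $(\mu_t,b_t)$ given the past. Given also $s_t$, the state has law $\mu_t$ and is independent of $b_t$. Since $N=1$ and $a^U$ is centered, the conditional mean of $-L\,S(a^U)$ is $\mathrm{Drift}(\lambda_t)$. Lemma 1 now gives

$$\frac{\mathbb E\Psi(\pi^{t+1})-\mathbb E\Psi(\pi^t)}{\eta_t}\ge\frac\sigma2-C_1\,\mathbb E\,\mathrm{Loss}(\lambda_t)-C_UK\eta_t .$$

Sum over $t\le T$. By summation by parts, the left side sums to at most $1/\eta_T$. Rearranging proves the theorem. □

**Claim 1.** *If the game has gap $\Delta>0$, every $\lambda\in\Lambda$ satisfies $\mathbb E_\lambda u\le\mathrm{OPT}+\mathbb E_\lambda d/(f_{\min}\Delta)$.*

*Proof.* Let $w_b=\mathbb E[\mu\mathbf 1_b]$ and $\rho_b=\mathbb E[d\,\mathbf 1_b]$, where $\mathbf 1_b$ indicates action $b$. Put $\epsilon=\mathbb E d/(f_{\min}\Delta)$ and

$$w'_b=\frac{w_b+\rho_b\mu^b/\Delta}{1+\epsilon}.$$

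Then $b$ is a best response to $w'_b$, and $\sum_bw'_b\le f$. Assigning the remainder to one of its best responses gives a feasible point of (1). So $\mathbb E u\le(1+\epsilon)\mathrm{OPT}\le\mathrm{OPT}+\epsilon$. □

**Claim 2.** *There are pairwise disjoint compact sets $Z_b\subseteq\Delta_m$ such that $\mu\in Z_b$ almost surely under every optimal law of $(\mu,b)$.*

*Proof.* Let $Z_b$ be the smallest face of the polytope $\{\mu\in\Delta_m:d(\mu,b)=0\}$ that contains $w^*_b/|w^*_b|$. Take $Z_b=\emptyset$ if $w_b^*=0$. By uniqueness, an optimal law has $\mathbb E[\mu\mathbf 1_b]=w_b^*$. A law on a polytope whose mean lies in a face is supported on that face, so $\mu\in Z_b$ almost surely.

Suppose $\mu\in Z_b\cap Z_{b'}$ with $b\ne b'$. For small $\epsilon$, we can move $\epsilon\mu$ from $w^*_b$ to $w^*_{b'}$, or in the opposite direction, and remain feasible. The two resulting points average to $w^*$, so both are optimal. This contradicts uniqueness. □

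**Lemma 1.** *Consider one batch with $\eta N\le1$ that updates $\pi$ to $\pi'$. Put $S_{\theta s}=N_{\theta s}-\pi_{\theta s}\sum_{s'}N_{\theta s'}$. Let $U$ be regular and $\Psi(\pi)=\sum_sU(\pi_s)$. Conditionally on the past, against any receiver,*

$$\mathbb E\sum_{\theta,s}\Big|\pi'_{\theta s}-\pi_{\theta s}+\eta\frac LNS_{\theta s}\Big|\le2K\eta^2N,$$

$$\mathbb E\Big|\Psi(\pi')-\Psi(\pi)+\eta\frac LNS(a^U)\Big|\le C_UK\eta^2N,$$

*where $C_U$ depends only on $U$.*

*Proof.* Fix $\theta$. Put $z_s=-\eta LS_{\theta s}/(N\pi_{\theta s})$ and $\nu_\theta=\sum_s\pi_{\theta s}z_s^2$. Then $z_s\le\eta N\le1$ and $\sum_s\pi_{\theta s}z_s=0$. The update is $\pi'_{\theta s}=\pi_{\theta s}e^{z_s}/Q$, where $Q=\sum_s\pi_{\theta s}e^{z_s}$.

For $z\le1$ we have $0\le e^z-1-z\le z^2$ and $(e^z-1)^2\le3z^2$. Hence $1\le Q\le1+\nu_\theta$, and

$$\sum_s|\pi'_{\theta s}-\pi_{\theta s}(1+z_s)|\le2\nu_\theta,\qquad\sum_s\frac{(\pi'_{\theta s}-\pi_{\theta s})^2}{\pi_{\theta s}}=\frac{\mathrm{Var}(e^{z})}{Q^2}\le3\nu_\theta .$$

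The pairs $(\theta_t,s_t)$ are i.i.d. within the batch, so $\mathbb ES_{\theta s}^2\le Nf_\theta\pi_{\theta s}$. Since $L\le N$, we get $\mathbb E\sum_\theta\nu_\theta\le K\eta^2N$. This proves the first bound.

For the second, a regular $U$ satisfies

$$|U(x')-U(x)-\nabla U(x)\cdot(x'-x)|\le C\frac{|x'-x|^2}{|x|}\le C\sum_\theta\frac{(x'_\theta-x_\theta)^2}{x_\theta}.$$

When $|x'-x|\le|x|/2$, the first inequality holds because the Hessian is $O(1/|x|)$ on the segment. Otherwise it holds because $U$ is Lipschitz. The second is Cauchy–Schwarz. Sum over the columns and use $\sum_{\theta,s}\partial_\theta U(\pi_s)S_{\theta s}=S(a^U)$. □

## 3 Learning to persuade against a forgetful receiver with no regret

An immediate reward ignores what a signal teaches the receiver, whereas the total loss of a long batch includes it. We now specify the receivers for which this is enough.

**Definition.** The receiver keeps a separate memory $\omega_s$ for each signal, taking values in a finite set, and uses the same rule at every signal. On seeing $s$, he draws his action from a distribution $\alpha(\omega_s)\in\Delta_n$. He then updates $\omega_s$, possibly at random, using his action and reward. If the states behind a signal are i.i.d. from $\mu$, its memory is a Markov chain with kernel $P_\mu$. He is *forgetful* if $P_\mu$ has a single recurrent class for every $\mu\in\Delta_m$.

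Every bandit algorithm that is restarted after $H$ visits to a signal is forgetful. Its memory is the list of actions and rewards since the last restart, and the empty list is always reachable. Sliding-window $\epsilon$-greedy and sliding-window Boltzmann learners are forgetful too.

Fix a memory value $\omega_0$. A single recurrent class implies that the Poisson equation

$$\alpha(\omega)-y(\mu)=\phi(\mu,\omega)-\sum_{\omega'}P_\mu(\omega,\omega')\,\phi(\mu,\omega'),\qquad\phi(\mu,\omega_0)=0,\tag{2}$$

has a unique solution $(y,\phi)$. Here $y(\mu)\in\Delta_n$ is the receiver's long-run action distribution. Since $P_\mu$ is linear in $\mu$, Cramer's rule shows that $y$ and $\phi$ are rational in $\mu$, with no poles on $\Delta_m$. Define

$$V(\mu)=\sum_by_b(\mu)u(\mu,b),\qquad W(x)=(f\cdot x)\,V(\mu(x)),\qquad J(\pi)=\sum_sW(\pi_s),$$

with $W(0)=0$. Then $W$ is regular, and $J(\pi)$ is the sender's long-run reward from keeping $\pi$ fixed.

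Let $J^*$ be the supremum of $J$ over schemes with any finite number of signals. Let $\rho=\max_\mu\sum_by_b(\mu)d(\mu,b)$ be the receiver's worst long-run regret per visit.

**Theorem 2.** *For every finite game and every forgetful receiver there are $c,C>0$ with the following property. Let $K\ge1$ and $\delta>0$. Run Algorithm 1 with*

$$\eta_k=k^{-4/5},\qquad N_k=\lceil k^{2/5}\rceil,\qquad\pi^{k_0}_{\theta s}\propto\zeta_{\theta s},$$

*where the $\zeta_{\theta s}$ are independent and uniform on $(0,1)$. If $k_0$ is large enough, depending on the game, the receiver, $K$ and $\delta$, then there is an event $\mathcal E$ of probability at least $1-Ce^{-cK}-\delta$ such that:*

1. *Almost surely on $\mathcal E$, $J(\pi^k)\to J^*$ and $\frac1T\sum_{t\le T}r_t\to J^*$.*
2. *$\mathbb E\big[\mathbf 1_{\mathcal E}\,\big|TJ^*-\sum_{t\le T}r_t\big|\big]=O(T^{6/7})$, where the constant may depend on everything except $T$.*

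*Moreover, $\limsup_T\frac1T\sum_{t\le T}d_t\le\rho$ almost surely.*

The theorem needs no genericity, uniqueness or gap assumption. A fixed finite set of signals attains $J^*$ exactly in the limit, and the exponent $6/7$ does not depend on the game.

### 3.1 A simplified setting: exact gradients and infinitely many signals

This subsection uses only that $V$ is real analytic on a neighborhood of $\Delta_m$. It therefore also covers a logit receiver who is told the scheme.

Let $G=\nabla W$. A *population* is a random vector $X\in\mathbb R^m_+$ with $\mathbb EX_\theta=1$ for every $\theta$. A scheme with $K$ signals is the population $X=K\pi_s$, with $s$ uniform on $[K]$. Define

$$J(X)=\mathbb EW(X),\qquad q_\theta(X)=\mathbb E[X_\theta G_\theta(X)],\qquad D(X)=\mathbb E\sum_\theta X_\theta\big(G_\theta(X)-q_\theta\big)^2,$$

where each integrand is $0$ at $X=0$. Euler's identity gives $J=\sum_\theta q_\theta$. We will see that Algorithm 1 tracks the flow

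$$\dot X_\theta=X_\theta\big(G_\theta(X)-q_\theta(X)\big).\tag{3}$$

We first check that (3) is well posed. The function $x_\theta G_\theta(x)$ is regular, so its extension $x_\theta G_\theta(|x_1|,\dots,|x_m|)$ is Lipschitz on $\mathbb R^m$. The right side of (3) is therefore Lipschitz on bounded subsets of $L^1$. The flow preserves signs, and $\frac{d}{dt}\mathbb EX_\theta=q_\theta(1-\mathbb EX_\theta)$. Thus populations remain populations, and solutions exist uniquely for all $t\ge0$. Any two of them satisfy

$$\mathbb E|X(t)-X'(t)|\le e^{Ct}\,\mathbb E|X(0)-X'(0)|.\tag{4}$$

Differentiating also gives $\dot J=D\ge0$.

**Theorem 3.** *Let $V$ be real analytic near $\Delta_m$. Suppose the population $X(0)$ is positive and $X(0)/|X(0)|$ has full support in $\Delta_m$. Then $X(t)$ converges in $L^1$, and $J(X(t))\to J^*$.*

*Proof.* The bounded function $J$ increases to a limit $J_\infty$. We first show that

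$$\int_0^\infty\sqrt D\,dt<\infty .$$

If $J$ reaches $J_\infty$ in finite time, then $D=0$ afterwards. Otherwise, apply Claim 3 below at the level $J_\infty$. For all large $t$,

$$-\frac d{dt}(J_\infty-J)^{1-\beta}=\frac{(1-\beta)D}{(J_\infty-J)^\beta}\ge(1-\beta)\kappa\sqrt D,$$

and we integrate this inequality.

By Cauchy–Schwarz, $\mathbb E|\dot X|\le\sqrt{mD}$, so $X(t)$ converges in $L^1$. Since $q$ is a Lipschitz function of $X$, we also have $\int_0^\infty|\dot q|\,dt<\infty$. Let $q^*=\lim_t q(t)$, so that $J_\infty=\sum_\theta q^*_\theta$.

Next we show that

$$W(x)\le q^*\cdot x\qquad\text{for all }x\ge0.\tag{5}$$

Suppose instead that $W(z)-q^*\cdot z=4\epsilon>0$ for some $z\in\Delta_m$. Choose $t_0$ with $\int_{t_0}^\infty|\dot q|\,dt\le\epsilon$. Put $h_t(z)=W(z)-q(t)\cdot z$ and $Z=X/|X|$. Then (3) becomes

$$\frac d{dt}\ln|X|=h_t(Z),\qquad\dot Z_\theta=Z_\theta\big(G_\theta(Z)-q_\theta-h_t(Z)\big).$$

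Since $h_t(Z)=\sum_\theta Z_\theta(G_\theta(Z)-q_\theta)$, it follows that

$$\frac d{dt}h_t(Z(t))=\mathrm{Var}_{\theta\sim Z}\big(G_\theta(Z)-q_\theta\big)-\dot q\cdot Z\ \ge\ -|\dot q|.$$

For the given path $q(\cdot)$, the equation for $Z$ can be solved both forward and backward in the interior of $\Delta_m$. So $Z(0)\mapsto Z(t_0)$ is a homeomorphism of the interior, and $Z(t_0)$ has full support.

The set $\{h_{t_0}>2\epsilon\}$ is open and nonempty, so $Z(t_0)$ lies in it with positive probability. On that event $h_t(Z(t))\ge\epsilon$ for all $t\ge t_0$, and $|X(t)|$ grows exponentially. This contradicts $\mathbb E|X(t)|=m$ and proves (5).

Summing (5) over the columns of any scheme gives $J^*\le\sum_\theta q_\theta^*=J_\infty$. The reverse inequality is part of Claim 3. □

**Claim 3.** *Every population has $J(X)\le J^*$. For every level $j\in\mathbb R$ there are $\varepsilon,\kappa,\beta\in(0,1)$ such that every population satisfies*

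$$|J(X)-j|\le\varepsilon\quad\Longrightarrow\quad\sqrt{D(X)}\ge\kappa\,|J(X)-j|^\beta .$$

*Proof.* The idea is that the objective and its squared gradient norm both depend on only finitely many moments. Consider

$$M(x)=\Big(x,\ \ \big(x_\theta G_\theta(x)\big)_\theta,\ \ \sum_\theta x_\theta G_\theta(x)^2\Big)\in\mathbb R^{2m+1}.$$

The vector $\mathbb EM(X)$ determines $J=\sum_\theta q_\theta$. It also determines $D=\mathbb E\sum_\theta X_\theta G_\theta(X)^2-\sum_\theta q_\theta^2$.

The map $M$ is continuous and homogeneous of degree one, and $\mathbb E|X|=m$. So $\mathbb EM(X)/m$ lies in the convex hull of the compact set $M(\Delta_m)$. By Carathéodory's theorem,

$$\mathbb EM(X)=\sum_{s=1}^{2m+2}M(x_s)\qquad\text{for some }x_s\ge0.$$

The first $m$ coordinates say that the $x_s$ are the columns of a scheme. Thus *every population has the same $J$ and the same $D$ as some scheme with $2m+2$ signals.* This gives $J(X)\le J^*$, and it remains to prove the inequality for such schemes.

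For $\xi\in\mathbb R^{m\times(2m+2)}$ with nonzero rows, put $\pi_{\theta s}=\xi_{\theta s}^2/\sum_{s'}\xi_{\theta s'}^2$ and $\tilde J(\xi)=J(\pi)$. The function $W(z_1^2,\dots,z_m^2)$ has partial derivatives $2z_\theta G_\theta$, which tend to zero at the origin. Hence $\tilde J$ is $C^1$, even where a column vanishes. It is subanalytic, because it is composed of semialgebraic maps and the restriction of an analytic function to a compact simplex.

On the compact set $\Sigma$ where all rows have Euclidean norm one,

$$\frac{\partial\tilde J}{\partial\xi_{\theta s}}=2\xi_{\theta s}\big(G_\theta(\pi_s)-q_\theta\big),\qquad\text{so}\qquad\|\nabla\tilde J\|_2^2=4D .$$

We use the Łojasiewicz inequality in the following form [BDL07, Theorem 3.1]. If $\tilde J$ is $C^1$ and subanalytic near $\xi_0$, then for some $\kappa>0$ and $\beta\in(0,1)$,

$$\|\nabla\tilde J(\xi)\|_2\ge\kappa\,|\tilde J(\xi)-\tilde J(\xi_0)|^\beta$$

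on a neighborhood of $\xi_0$. Cover $\Sigma\cap\{\tilde J=j\}$ by finitely many such neighborhoods. By compactness they cover $\Sigma\cap\{|\tilde J-j|\le\varepsilon\}$ for some $\varepsilon\in(0,1)$. Taking the largest exponent and a small enough constant finishes the proof. □

**Finitely many signals can fail.** The revelation principle suggests taking $K=n$, as [MPG] does. The following example shows that no fixed $K$ makes the flow succeed with certainty.

Take Table 1 with prior $0.3$, but give the sender the judge's payoffs. The judge can infer past states from his rewards. Let him follow the majority of the last 13 visits to the signal. If $p$ is the posterior of guilt, he convicts with probability $y(p)=\Pr[\mathrm{Bin}(13,p)\ge7]$. Then $V=1-p+(2p-1)y$, and full revelation gives $J^*=1$. However,

$$V''(p)=y'(p)\Big(4-\frac{6(1-2p)^2}{p(1-p)}\Big)<0\qquad\text{near }p=0.3 .$$

Index guilt by $1$ and innocence by $0$. Under (3), the log-ratio $\ell_s=\ln(\pi_{1s}/\pi_{0s})$ satisfies $\dot\ell_s=(G_1-G_0)(\pi_s)-(q_1-q_0)$. The derivative of $G_1-G_0$ in $p$ is $\big(f_1(1-p)+f_0p\big)V''(p)$, which is negative near $0.3$. Also $\min_s\ell_s\le0\le\max_s\ell_s$ at all times.

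So a small enough spread $\max_s\ell_s-\min_s\ell_s$ never grows. All posteriors then stay where $V$ is concave, and $J\le V(0.3)<0.7$ forever. The initialization of Theorem 2 has such a spread with probability at least $e^{-CK}$. For the flow, therefore, a failure probability exponentially small in $K$ is the best possible.

### 3.2 The harder setting: bandit feedback and finitely many signals

The update in Algorithm 1 is a REINFORCE estimator [Wil92] in natural-gradient form [Kak01]. Using long-run returns to influence a learning opponent is the idea of [LWSF22]. We control the bias through the Poisson equation, as in [MT01].

*Proof of Theorem 2.* Apply Claim 3 at the level $J^*$. Since $\beta<1$, after renaming $\kappa$ we have $\varepsilon,\kappa\in(0,1)$, independent of $K$, such that

$$J^*-J\le\varepsilon\quad\Longrightarrow\quad D\ge\kappa\,(J^*-J)^2.\tag{6}$$

*Step 1: the flow with $K$ signals.* Let $X(0)$ be uniform on $(0,2)^m$. By Theorem 3 there is a time $\tau$ with $J^*-J(X(\tau))\le\varepsilon/2$. By (4), there is $r>0$ such that every population whose law is within 1-Wasserstein distance $r$ of the law of $X(0)$ has $J^*-J\le\varepsilon$ at time $\tau$.

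Let $\mathcal G$ be the event that $\pi^{k_0}$ is this close. Its population is the empirical law of the vectors $(\zeta_{\theta s}/\bar\zeta_\theta)_\theta$, where $\bar\zeta_\theta=\frac1K\sum_s\zeta_{\theta s}$. Partition the unit cube into finitely many small cells. Hoeffding's inequality, applied to the cell frequencies and to the $m$ means $\bar\zeta_\theta$, gives $\Pr(\mathcal G)\ge1-Ce^{-cK}$.

On $\mathcal G$, (6) and $\dot J=D$ show that the flow from $\pi^{k_0}$ has $J^*-J\le1/(\kappa t)$ at time $\tau+t$. Fix $\tau'$ at which this bound equals $\delta\varepsilon/4$.

From here on, constants may depend on $K$. Write $\gamma_k=J^*-J(\pi^k)\ge0$.

*Step 2: the algorithm tracks the flow.* For schemes, (3) reads $\dot\pi=F(\pi)$, where $F_{\theta s}=\pi_{\theta s}(G_\theta(\pi_s)-q_\theta)$ is Lipschitz. The centered array

$$a_{\theta's'}=\mathbf 1\{\theta'=\theta\}\big(\mathbf 1\{s'=s\}-\pi_{\theta s}\big)$$

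has $S(a)=S_{\theta s}$. For $k\ge6$ we have $\eta_kN_k\le1$, so Lemma 1 and Claim 4 below give

$$\pi^{k+1}=\pi^k+\eta_kF(\pi^k)+\xi_k+\xi'_k .$$

Here $\xi_k$ is a martingale difference, and

$$\mathbb E|\xi_k|^2\le C\eta_k^2N_k,\qquad\mathbb E|\xi'_k|\le C\eta_k\big(N_k^{-1/2}+\eta_kN_k\big).$$

Let $k_1$ be the first index with $\sum_{k_0\le k<k_1}\eta_k\ge\tau'$. Both $\eta_kN_k$ and $1/N_k$ tend to zero. By Doob's inequality, the largest partial sum of the errors before $k_1$ therefore tends to zero in mean as $k_0\to\infty$. By Gronwall's inequality, so does the distance between $\pi^{k_1}$ and the flow from $\pi^{k_0}$ at time $\tau'$. Thus for large $k_0$,

$$\mathbb E[\gamma_{k_1}\mathbf 1_{\mathcal G}]\le\delta\varepsilon/2.$$

*Step 3: the algorithm stays near the optimal value.* Apply Lemma 1 with $U=W$ and Claim 4 with $a=a^W$. This array is bounded, and

$$\|a^W\|_\pi^2=\sum_{\theta,s}\pi_{\theta s}a^W_{\theta s}G_\theta(\pi_s)=D.$$

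Using $C\sqrt{D/N}\le D/2+C^2/(2N)$ and $\eta_k/N_k+\eta_k^2N_k\le3k^{-6/5}$, we get

$$\mathbb E[\gamma_{k+1}\mid\text{past}]\le\gamma_k-\tfrac12\eta_kD(\pi^k)+C_2k^{-6/5},\tag{7}$$

where $C_2$ does not depend on $k_0$. So $Y_k=\gamma_k+C_2\sum_{j\ge k}j^{-6/5}$ is a nonnegative supermartingale. For large $k_0$, Step 2 gives $\mathbb E[Y_{k_1}\mathbf 1_{\mathcal G}]\le\delta\varepsilon$.

Let $\mathcal E$ be the event that $\gamma_k\le\varepsilon$ for all $k\ge k_1$. The maximal inequality gives $\Pr(\mathcal G\setminus\mathcal E)\le\delta$. Hence $\mathcal E$ has the stated probability.

*Step 4: the rate.* Let $\mathcal E_k$ be the event that $\gamma_j\le\varepsilon$ for $k_1\le j\le k$, and let $e_k=\mathbb E[\gamma_k\mathbf 1_{\mathcal E_k}]$. By (6), (7) and Jensen's inequality,

$$e_{k+1}\le e_k-\tfrac\kappa2k^{-4/5}e_k^2+C_2k^{-6/5}.$$

Choose $A\ge\max\{k_1^{1/5},4C_2\}$ with $\kappa A^2/8\ge C_2+A/5$. We show $e_k\le Ak^{-1/5}$ by induction, the case $k=k_1$ being immediate.

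- If $e_k\le\frac A2k^{-1/5}$, then $e_{k+1}\le\frac{3A}4k^{-1/5}\le A(k+1)^{-1/5}$.
- Otherwise, $e_{k+1}\le Ak^{-1/5}-\frac A5k^{-6/5}\le A(k+1)^{-1/5}$.

Since $Y_k$ converges almost surely, so does $\gamma_k$. By Fatou's lemma its limit is zero on $\mathcal E$.

The first $T$ rounds use only batches with $k=O(T^{5/7})$. Over these batches,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_kN_k\gamma_k\Big]=O\Big(\sum_kk^{1/5}\Big)=O(T^{6/7}).$$

*Step 5: realized rewards.* Put $\chi(\mu,\omega)=\sum_bu(\mu,b)\phi_b(\mu,\omega)$. Consider a round $t$ in batch $k$, and let $\omega,\omega'$ be the memory of signal $s_t$ before and after it. Given the past and $s_t$, the state has law $\mu_t$ and is independent of $b_t$. So (2) shows that

$$r_t-J(\pi^k)+\chi(\mu_t,\omega')-\chi(\mu_t,\omega)\tag{8}$$

is a bounded martingale difference.

Within a batch the $\chi$ terms telescope for each signal, so over $T$ rounds they contribute $O(T^{5/7})$. The martingale is $O(\sqrt T)$ in mean and $o(T)$ almost surely. Together with Step 4, this proves parts 1 and 2. The same argument with $d$ in place of $u$ proves the bound on the receiver's shortfall. □

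**Claim 4.** *Consider a batch of length $N$ with a positive scheme $\pi$ and arbitrary starting memories. Let $a$ be centered, and put $\|a\|_\pi^2=\sum_{\theta,s}\pi_{\theta s}a_{\theta s}^2$. Then*

$$\Big|\mathbb E\Big[-\frac LNS(a)\Big]-\sum_{\theta,s}\pi_{\theta s}a_{\theta s}G_\theta(\pi_s)\Big|\le CK\Big(\frac{\|a\|_\pi}{\sqrt N}+\frac{\|a\|_\infty}N\Big),$$

*where $C$ depends only on the game and the receiver.*

*Proof.* Let $R=N-L$ be the total reward of the batch. Let $\omega^0_s$ and $\omega^N_s$ be the memories at its start and end. For small $h$, the array $\pi^h_{\theta s}=\pi_{\theta s}(1+ha_{\theta s})$ is a scheme. Write $\mu^h_s$ for its posteriors. Summing (8) under $\pi^h$ gives

$$\mathbb E_hR=NJ(\pi^h)+\sum_s\chi(\mu^h_s,\omega^0_s)-\mathbb E_h\sum_s\chi(\mu_s^h,\omega^N_s).$$

The receiver does not see the scheme, so the likelihood ratio of the batch is $\prod_t(1+ha_{\theta_ts_t})$. Its derivative at $h=0$ is $S(a)$. Also $|d\mu^h_s/dh|\le2\|a\|_\infty$ at $h=0$, and $\chi$ is bounded together with its derivative in $\mu$. Differentiating at $h=0$ therefore gives

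$$\mathbb E[R\,S(a)]=N\sum_{\theta,s}\pi_{\theta s}a_{\theta s}G_\theta(\pi_s)+O\big(K\|a\|_\infty+K\,\mathbb E|S(a)|\big).$$

Finally, $S(a)$ is a sum of $N$ i.i.d. terms of mean zero. So $\mathbb E[R\,S(a)]=\mathbb E[-L\,S(a)]$ and $\mathbb E|S(a)|\le\sqrt N\|a\|_\pi$. □

It remains to compare $J^*$ with OPT. Comparisons of this form, including Claim 1, appear in [LC25]. Our proofs use the mixing idea of [MPG, Theorem 1].

**Corollary 2.1.** *Suppose the game has gap $\Delta>0$ and the receiver is forgetful. Put $\bar\rho=\rho/(f_{\min}\Delta)$. Then*

$$\mathrm{OPT}-2\sqrt{\bar\rho}\ \le\ J^*\ \le\ \mathrm{OPT}+\bar\rho.$$

*In particular, fix $\epsilon>0$. Let the receiver run EXP3 at each signal, tuned for horizon $H$ and restarted every $H$ visits. Let the sender play as in Theorem 2. If $H$, then $K$, then $k_0$ are chosen large enough, then with probability at least $1-\epsilon$,*

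$$\Big|\lim_{T\to\infty}\frac1T\sum_{t\le T}r_t-\mathrm{OPT}\Big|\le\epsilon\qquad\text{and}\qquad\limsup_{T\to\infty}\frac1T\sum_{t\le T}d_t\le\epsilon .$$

*Proof.* The upper bound is Claim 1, applied with $b\sim y(\mu)$.

For the lower bound, take a solution $w^*$ of (1) and $h\in(0,1]$, and set

$$w'_b=(1-h)\,w_b^*+h\,f_{\min}|w_b^*|\,\mu^b.$$

These vectors sum to at most $f$. So they define a scheme with one signal for each nonzero $w'_b$ and one more for the remainder. At the posterior of $w'_b$, action $b$ beats every other action by at least $hf_{\min}\Delta$. Hence $y_b\ge1-\bar\rho/h$ there, and $J^*\ge\mathrm{OPT}-h-\bar\rho/h$. Optimizing over $h$ gives the bound when $\bar\rho\le1$, and it is trivial otherwise.

EXP3 has expected regret at most $\sqrt{2Hn\ln n}$ against any fixed action over $H$ rounds [BC12, Theorem 3.1]. So $\rho\le\sqrt{2n\ln n/H}$, and the last statement follows from Theorem 2. □

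The constants in Claim 3 come from compactness, so we have no explicit bound on $K$ or $k_0$. How many signals does a game of a given size need? And does a similar theorem hold for a receiver who never forgets, such as EXP3 without restarts?

## References

[ACFS02] Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[BBC+24] Francesco Bacchiocchi, Matteo Bollini, Matteo Castiglioni, Alberto Marchesi, and Nicola Gatti. Online Bayesian persuasion without a clue. *arXiv:2411.06141*, 2024.

[BC12] Sébastien Bubeck and Nicolò Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1), 2012.

[BDL07] Jérôme Bolte, Aris Daniilidis, and Adrian Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM Journal on Optimization*, 17(4), 2007.

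[BSV23] William Brown, Jon Schneider, and Kiran Vodrahalli. Is learning in games good for the learners? *arXiv:2305.19496*, 2023.

[CB18] Lénaïc Chizat and Francis Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. In *Advances in Neural Information Processing Systems*, 2018.

[Chi22] Lénaïc Chizat. Sparse optimization on measures with over-parameterized gradient descent. *Mathematical Programming*, 194, 2022.

[CPT26] Emilio Calvano, Clemens Possnig, and Juha Tolvanen. The algorithmic advantage: How reinforcement learning generates rich communication. *arXiv:2602.12035*, 2026.

[Kak01] Sham Kakade. A natural policy gradient. In *Advances in Neural Information Processing Systems*, 2001.

[KG11] Emir Kamenica and Matthew Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6), 2011.

[LC25] Tao Lin and Yiling Chen. Generalized principal-agent problem with a learning agent. In *International Conference on Learning Representations*, 2025.

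[LLZW23] Yue Lin, Wenhao Li, Hongyuan Zha, and Baoxiang Wang. Information design in multi-agent reinforcement learning. In *Advances in Neural Information Processing Systems*, 2023.

[LWSF22] Chris Lu, Timon Willi, Christian Schroeder de Witt, and Jakob Foerster. Model-free opponent shaping. In *International Conference on Machine Learning*, 2022.

[MPG] MARL in Persuasion Game. Preprint.

[MT01] Peter Marbach and John Tsitsiklis. Simulation-based optimization of Markov reward processes. *IEEE Transactions on Automatic Control*, 46(2), 2001.

[PSTZ19] Binghui Peng, Weiran Shen, Pingzhong Tang, and Song Zuo. Learning optimal strategies to commit to. In *AAAI Conference on Artificial Intelligence*, 2019.

[Wil92] Ronald Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

[ZMM25] Yizhou Zhang, Yi-An Ma, and Eric Mazumdar. Learning to steer learners in games. *arXiv:2502.20770*, 2025.
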